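# Resilient Distributed Parameter Estimation under Joint Measurement and Link Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers agents that estimate a vector parameter from noisy linear measurement streams while an adversary rewrites some of the streams and the messages on some of the links. For trusted links, Chen, Kar, and Moura proved that their estimator **SAGE** is strongly consistent under an eigenvalue condition, with a convergence exponent below $1/4$. We replace that condition by a weaker one that is necessary and sufficient. We also show that suitable weights give the almost sure error $O(\sqrt{\log\log t/t})$ of attack-free least squares. We then drop the assumption of trusted links. Our estimator **DSAGE** attains the same rate under the same condition when the adversary also controls any set of links smaller than half the edge connectivity. No estimator can guarantee more. Finally, a network can tolerate any $s$ corrupted streams and links if and only if deleting any $2s$ of them leaves every connected component observable. Anonymous agents that exchange scalars attain this limit at the same rate.

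## I. Introduction

Networks that monitor traffic, pollution, or power flows consist of devices that each see a small part of the quantity of interest. Every device therefore relies on both its sensors and its radio. Both can be spoofed, and a falsified number spreads as neighbors incorporate it into their estimates.

Chen, Kar, and Moura [1] showed how to withstand spoofed sensors with a simple recursion, the Saturating Adaptive Gain Estimator (**SAGE**). It is linear in the messages it receives, so one corrupted link lets an adversary dictate an agent's estimate. We ask two questions. Exactly which measurement attacks does **SAGE** survive, and how fast does it converge? Can an equally simple recursion do as well when the links are also under attack?

### A. Literature Review

**SAGE** is a consensus+innovations estimator [2]. The main theorem of [1] gives a sufficient resilience condition and convergence exponents below $1/4$. The extension to field estimation [3] has the same condition and exponents.

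A centralized estimator can tolerate any $s$ corrupted sensors exactly when the system is $2s$-sparse observable [4], [5]. On trusted links, distributed estimators reach this limit by searching over attack sets [6] or, for structured models, by taking medians [7]. Convex decoders are governed by the $\ell_1$ null space property [4], [8], [9].

The work closest to our first theorem is [10], [11]. These papers assume the null space property and analyze a sign-driven recursion at a central server. Reference [10] proves almost sure convergence, and [11] proves an $O(t^{-1/2})$ bound in expectation for projected, averaged iterates. The condition in our Theorem 1 and its drift inequality come from this line of work. Our contribution there is the exact behavior of the peer-to-peer recursion.

When messages can be falsified, a common defense is to discard extreme values [12]–[14]. This requires graph conditions stronger than connectivity. Reference [13] also gives necessary cut conditions for Byzantine agents. Connectivity $2s+1$ is the classical threshold for delivering a message despite $s$ faults [15], [16]. For faulty links and unknown topology, [17] attains it with a number of rounds exponential in $s$.

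Bounding each neighbor's influence is also an established idea. It appears in total variation consensus [18], median consensus [19], and decentralized optimization [20], where the guarantee under attack is a bounded error. Reference [21] applies nonlinearities to both consensus and innovation terms to handle heavy-tailed noise. We use bounded influence to obtain exact recovery, at sharp thresholds, under simultaneous attacks on links and heterogeneous measurements. To our knowledge, these guarantees are new.

### B. Summary of Contributions

We strengthen the main theorem of [1] in its condition, its rate, and its adversary.

1. We find the exact resilience condition of **SAGE** and its exact worst-case exponent for the weights of [1]. Other weights give the rate of attack-free least squares.
2. We obtain the same condition and rate when fewer than half as many links as the edge connectivity are corrupted. The fraction one half is optimal.
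3. We give a condition, sharp up to ties, under which measurement redundancy compensates for poor connectivity. It also covers Byzantine agents.
4. For every network and measurement model, we find the largest number of corrupted streams and links that any estimator tolerates. We attain it without identifiers or knowledge of the topology.

Section II fixes the model, and Section III states the algorithms and theorems. Sections IV–VI contain the proofs. Section VII gives examples, and Section VIII concludes.

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max(z,0)$, and $\mathbf 1_S$ for the indicator vector of $S$. A bold vector $\mathbf v=(v_1,\dots,v_N)$ stacks one vector per agent. Let
$$\omega_t=\sqrt{\log\log t/t}.$$
Asymptotic notation refers to large times, with the network and measurement model fixed.

The function $\operatorname{sat}(z)=\max(-1,\min(1,z))$ acts entrywise. For $\gamma>0$ we have $r\operatorname{sat}(r/\gamma)\ge |r|-\gamma$. Taking $r=\xi-z$ gives
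$$z\operatorname{sat}\big((\xi-z)/\gamma\big)\le -|z|+2|\xi|+\gamma. \tag{1}$$

### B. Measurement and Communication Model

We use the model of [1]. There are $N\ge2$ agents, forming a set $V$, and $P$ scalar streams. Stream $p$ belongs to agent $n(p)$, and $\mathcal P_n$ is the set of streams of agent $n$. Without attack,
$$y_p(t)=h_p^\top\theta^*+w_p(t),\qquad \theta^*\in\mathbb R^M,\quad \|h_p\|=1.$$

**Assumption 1.** The noise is i.i.d. over time and independent across agents, with mean zero and finite variance.

Let $\bar y_p(t)$ be the average of $y_p(0),\dots,y_p(t)$. By the law of the iterated logarithm, an uncompromised stream satisfies, almost surely (a.s.),
$$\bar y_p(t)=h_p^\top\theta^*+O(\omega_t). \tag{2}$$

**Assumption 2.** The undirected communication graphs are i.i.d. and independent of the noise. Their Laplacians $L_t$ have a mean $\bar L$ with $\lambda_2(\bar L)>0$.

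Let $\Omega_n(t)$ be the neighborhood of $n$ at time $t$, and let $E$ be the set of links that appear with positive probability. The graph $(V,E)$ is connected. For $S\subseteq V$, let $c(S)$ count the links of $E$ with exactly one endpoint in $S$. The edge connectivity $c_{\min}$ is the minimum of $c(S)$ over nonempty $S\ne V$.

### C. Attack Model

The adversary controls a set $\mathcal A$ of streams and a set $\mathcal B\subseteq E$ of links, both unknown to the agents. The remaining streams form the set $\mathcal N$.

- A stream in $\mathcal A$ reports arbitrary values.
- A link in $\mathcal B$ delivers arbitrary messages, at any time and in both directions.

The adversary knows $\theta^*$ and sees all measurements and all traffic. The agents share no secret keys. The model of [1] is the case $\mathcal B=\emptyset$.

Let $b(S)$ count the links of $\mathcal B$ with at least one endpoint in $S$, and put $b_n=b(\{n\})$.

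## III. DSAGE: Doubly Saturating Adaptive Gain Estimator

### A. Algorithm Description

Each agent starts from $x_n(0)=0$ and sends $x_n(t)$ to its current neighbors. The weights are
$$\alpha_t=\frac{\alpha_0}{(t+1)^{\tau_1}},\qquad \beta_t=\frac{\beta_0}{(t+1)^{\tau_2}},\qquad \gamma_t=\frac{\gamma_0}{(t+1)^{\tau_\gamma}},$$
with $\alpha_0,\beta_0,\gamma_0>0$. Define the saturated innovation
$$\sigma_p(t)=\operatorname{sat}\Big(\big(\bar y_p(t)-h_p^\top x_{n(p)}(t)\big)/\gamma_t\Big).$$
In this notation, **SAGE** is
$$x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}\big(x_n(t)-x_l(t)\big)+\alpha_t\gamma_t\sum_{p\in\mathcal P_n}h_p\sigma_p(t). \tag{3}$$

**DSAGE** changes how messages are used.

*Message Passing:* Agent $n$ stores the latest vector $q_{nl}(t)$ received on each link $\{n,l\}$ and forms
$$\sigma_{nl}(t)=\operatorname{sat}\big((q_{nl}(t)-x_n(t))/\gamma_t\big).$$
Before the first message arrives, $\sigma_{nl}(t)=0$.

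*Estimate Update:*
$$x_n(t+1)=x_n(t)+\beta_n(t)\sum_{l:\{n,l\}\in E}\sigma_{nl}(t)+\alpha_n(t)\sum_{p\in\mathcal P_n}h_p\sigma_p(t). \tag{4}$$

We use two gain schedules.

- *Rotating gains.* Take $\frac12<\tau_\gamma<\tau_2<\tau_1\le1$ and $\chi=\frac32-\tau_1$. At time $t$, agent $1+(\lfloor t^\chi\rfloor \bmod N)$ is the *leader* and uses $(\alpha_n(t),\beta_n(t))=(\alpha_t,0)$. Every other agent uses $(0,\beta_t)$. Each agent must know its own index and $N$. Taking turns is borrowed from incremental subgradient methods [22].
- *Uniform gains.* Take $\frac12\le\tau_\gamma<\tau_2=\tau_1\le1$. Every agent uses $(\alpha_t,\beta_t)$, and we set $\lambda=\beta_0/\alpha_0$. No indices are needed.

### B. Main Results: Strong Consistency and Resilience

Define the margin
$$\kappa_{\mathcal A}=\min_{\|v\|=1}\Big(\sum_{p\in\mathcal N}|h_p^\top v|-\sum_{p\in\mathcal A}|h_p^\top v|\Big).$$

**Theorem 1 (Exact Resilience of SAGE).** *Let $\mathcal B=\emptyset$, and run (3) with $0<\tau_2<\tau_1$, $\tau_\gamma>0$, and $\tau_1+\tau_\gamma\le1$.*

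1. *If $\kappa_{\mathcal A}>0$, then for every $\theta^*$, every attack, and every $n$,*
$$\|x_n(t)-\theta^*\|=O(\gamma_t+\omega_t)\quad\text{a.s.}$$
2. *If $\kappa_{\mathcal A}\le0$, there are a parameter and an attack for which, on every sample path, some estimate fails to converge to $\theta^*$.*
3. *If $\mathcal A\ne\emptyset$ and $\tau_\gamma<\frac12$, some attack forces $\limsup_t\|x_n(t)-\theta^*\|/\gamma_t\ge1/P$ a.s. for every $n$.*

For comparison, Theorem 1 of [1] assumes $\tau_\gamma<\min(\frac12,\tau_1-\tau_2)$ and
$$\lambda_{\min}\Big(\sum_{p\in\mathcal N}h_ph_p^\top\Big)>\Delta_{\mathcal A}=\max_{\|v\|=1}\sum_{p\in\mathcal A}|h_p^\top v|, \tag{5}$$
where we have written $\Delta_{\mathcal A}$ in dual form. It concludes that the error is $o(t^{-\tau_0})$ for $\tau_0<\min(\tau_\gamma,\frac12-\tau_\gamma)$.

Since $|h_p^\top v|\ge(h_p^\top v)^2$ for unit $v$, condition (5) implies $\kappa_{\mathcal A}>0$. Parts 1 and 3 show that the true exponent for those weights is $\tau_\gamma$. The choice $\tau_\gamma=\frac12$, which [1] excludes, gives $O(\omega_t)$. This is the order of the error of centralized least squares with no attack.

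The restriction $\tau_1+\tau_\gamma\le1$ is missing from the arXiv statement of [1] and appears, in strict form, in [3]. It is needed. Without it, the network average travels a bounded distance regardless of $\theta^*$.

Our main result removes the assumption of trusted links.

**Theorem 2 (Rotating Gains).** *Suppose that $\kappa_{\mathcal A}>0$ and*
$$c(S)>2b(S)\quad\text{for every nonempty } S\ne V. \tag{6}$$
*Then, for every $\theta^*$, every attack, and every $n$, **DSAGE** with rotating gains satisfies*
$$\|x_n(t)-\theta^*\|=O(\omega_t)\quad\text{a.s.} \tag{7}$$
*In particular, (6) holds whenever $|\mathcal B|<c_{\min}/2$.*

Thus the link attacks cost nothing in measurement resilience or in the order of the error. When $\mathcal B=\emptyset$, condition (6) is just connectivity.

Uniform gains instead trade one kind of redundancy against the other. Define
$$K_0(\mathbf v)=\sum_{\{n,l\}\in E\setminus\mathcal B}\|v_n-v_l\|_1-\sum_n b_n\|v_n\|_1,$$
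$$K(\mathbf v)=\sum_{p\in\mathcal N}|h_p^\top v_{n(p)}|-\sum_{p\in\mathcal A}|h_p^\top v_{n(p)}|+\lambda K_0(\mathbf v).$$

**Theorem 3 (Uniform Gains).** *If $K(\mathbf v)>0$ for all $\mathbf v\neq0$, then **DSAGE** with uniform gains satisfies (7) for every $\theta^*$ and every attack. If $K(\mathbf v)<0$ for some $\mathbf v$, some attack forces $\max_n\|x_n(t)\|\to\infty$ a.s.*

The proof uses $\mathcal B$ only through the numbers $b_n$ and the list of uncompromised links. It therefore covers Byzantine agents: delete them and their streams, and count their links in $b_n$ at the surviving endpoints.

To compare with all possible estimators, let $m(S,v)$ count the streams with $n(p)\in S$ and $h_p^\top v\ne0$. Set
$$\Lambda_\lambda=\min_{\emptyset\ne S\subseteq V,\ v\ne0}\big(m(S,v)+\lambda c(S)\big).$$
The inequality $\Lambda_1>2s$ says that, after any $2s$ streams and links are deleted, the remaining vectors $h_p$ in every connected component span $\mathbb R^M$.

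**Theorem 4 (Optimal Resilience).** *Let $s\ge0$ be an integer and let $\lambda>0$.*

1. *If $\Lambda_1\le2s$, no distributed estimator is consistent under all attacks with $|\mathcal A|+|\mathcal B|\le s$. This holds even with known topology and unlimited memory and message length.*
2. *If $\Lambda_\lambda>2s$ and every $h_p$ is a canonical basis vector, **DSAGE** with uniform gains satisfies (7) whenever $|\mathcal A|+\lambda|\mathcal B|\le s$.*
3. *If $\Lambda_\lambda>2s$ and the $h_p$ are arbitrary, the voting estimator of Section VI-C, with its parameter $Q$ large enough, satisfies (7) whenever $|\mathcal A|+\lambda|\mathcal B|\le s$. It uses scalar messages and no identifiers.*

For $\lambda=1$, the condition is therefore necessary and sufficient. For $\lambda>2s$, links cannot be attacked and the condition reduces to the centralized one of [4], [5].

The link bound in Theorem 2 is also optimal on every graph. If $c_{\min}\le2s$, place all streams on one side of a minimum cut. The proof of part 1 then defeats every estimator with at most $s$ links and no streams.

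## IV. Convergence Analysis: Proof of Theorem 1

Let $\bar x_t$ be the average of the estimates and $\bar e_t=\bar x_t-\theta^*$. We first bound the disagreement and then study $\bar e_t$. All of our convergence proofs use the deterministic Lemma 4 in the Appendix.

### A. Resilient Consensus

**Lemma 1.** *Under the weights of Theorem 1 and any measurement attack, $\|x_n(t)\|\le C(t+1)$ for a deterministic $C$ that does not depend on the attack. Moreover, $\|x_n(t)-\bar x_t\|=o(\gamma_t)$ a.s.*

*Proof.* Let $X_t$ have rows $x_n(t)^\top$. Then
$$X_{t+1}=(I-\beta_tL_t)X_t+U_t,\qquad \|U_t\|_F\le P\alpha_t\gamma_t.$$
After a deterministic time, $\beta_tN\le1$, so $0\preceq I-\beta_tL_t\preceq I$. The first claim follows.

Fix $\tau\in(\tau_2,\tau_1)$ and let $d=\lceil t^\tau\rceil$. Let $\Pi_t$ be the ordered product of $I-\beta_jL_j$ over $t-d\le j<t$, and put $J=\mathbf 1\mathbf 1^\top/N$. Each factor preserves $\mathbf 1^\perp$, and $\mathbb E(I-\beta_jL_j)^2\preceq I-\beta_j\bar L$ for large $j$. By independence,
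$$\mathbb E\|\Pi_t(I-J)\|_F^2\le N\exp\big(-\lambda_2(\bar L)\beta_td\big).$$
Markov's inequality and the Borel–Cantelli lemma give $\|\Pi_t(I-J)\|_F\le t^{-2}$ eventually, a.s. Unrolling the recursion over $d$ steps yields
$$\|(I-J)X_t\|_F=O(1/t)+O(d\alpha_t\gamma_t)=o(\gamma_t).\qquad\blacksquare$$

### B. Network Average Behavior

Averaging (3) gives
$$\bar e_{t+1}=\bar e_t+\mu_tg_t,\qquad \mu_t=\frac{\alpha_t\gamma_t}{N},\qquad g_t=\sum_ph_p\sigma_p(t).$$
Here $\|g_t\|\le P$, and $\mu_t$ is at least a constant multiple of $1/t$.

For $p\in\mathcal N$, Lemma 1 and (2) give
$$\sigma_p(t)=\operatorname{sat}\big((\xi_p(t)-h_p^\top\bar e_t)/\gamma_t\big),\qquad \xi_p(t)=O(\omega_t)+o(\gamma_t). \tag{8}$$
Applying (1) on $\mathcal N$ and $|\sigma_p|\le1$ on $\mathcal A$, we obtain
$$\bar e_t^\top g_t\le-\kappa_{\mathcal A}\|\bar e_t\|+O(\gamma_t+\omega_t). \tag{9}$$

### C. Proof of Theorem 1

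*Part 1.* Let $r_t=\gamma_t+\omega_t$. Then $|r_{t+1}-r_t|=O(r_t/t)=o(\mu_t)$. By (9) and Lemma 4(b), $\|\bar e_t\|=O(r_t)$. Lemma 1 transfers this bound to every agent.

*Part 2.* Fix a unit vector $v$. The adversary can set $\bar y_p(t)=\pm(C+\gamma_0)(t+1)$ for $p\in\mathcal A$, with the sign of $h_p^\top v$. By Lemma 1, these innovations are always saturated. Hence
$$v^\top g_t\ge\sum_{p\in\mathcal A}|h_p^\top v|-\sum_{p\in\mathcal N}|h_p^\top v|\,|\sigma_p(t)|. \tag{10}$$
If $v$ attains $\kappa_{\mathcal A}\le0$, the right side is nonnegative, so $v^\top\bar x_t\ge0$ for all $t$. The parameter $\theta^*=-v$ is then never recovered.

*Part 3.* Use the same attack with $v=h_{p_0}$ for some $p_0\in\mathcal A$. Since $\omega_t=o(\gamma_t)$, (8) and (10) give
$$v^\top g_t\ge1-P\|\bar e_t\|/\gamma_t-o(1).$$
Suppose that $\limsup\|\bar e_t\|/\gamma_t<1/P$. Then $v^\top g_t$ eventually exceeds a positive constant. As $\sum\mu_t=\infty$, we get $v^\top\bar e_t\to\infty$, a contradiction. Lemma 1 completes the proof. $\blacksquare$

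## V. Convergence Analysis: Proofs of Theorems 2 and 3

### A. Saturated Messages

**Lemma 2.** *Under either schedule, the following holds a.s. Suppose that $z_n=\varphi(x_n(t))$ for all $n$, where $\varphi$ acts on each coordinate as a nondecreasing $1$-Lipschitz function. Then*
$$\sum_nz_n^\top\sum_l\sigma_{nl}(t)\le-K_0(\mathbf z)+o(1)\|\mathbf z\|+M|E|\gamma_t,$$
*where the $o(1)$ term does not depend on $\varphi$.*

*Proof.* For large $C$, a link of $E$ is absent for $C\log t$ consecutive iterations with probability at most $t^{-2}$. By Borel–Cantelli, the stored messages on uncompromised links are a.s. $O(\log t)$ iterations old. Estimates move by $O(\beta_t)$ per iteration, and $\beta_t\log t=o(\gamma_t)$. On uncompromised links, therefore,
$$\sigma_{nl}(t)=\operatorname{sat}\big((x_l(t)-x_n(t))/\gamma_t\big)+o(1). \tag{11}$$

Consider one coordinate of such a link. Apart from the $o(1)$ terms, its two ends contribute $(z_n-z_l)\operatorname{sat}((x_l-x_n)/\gamma_t)$. If $|x_n-x_l|\ge\gamma_t$, this equals $-|z_n-z_l|$ by monotonicity. Otherwise it is nonpositive and $|z_n-z_l|\le\gamma_t$. In both cases it is at most $-|z_n-z_l|+\gamma_t$.

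A compromised link contributes at most $\|z_n\|_1$ at each endpoint $n$. Summing proves the lemma. $\blacksquare$

We pass from cuts to vectors by the coarea formula. If $F(z)$, for $z\in\mathbb R^N$, is a linear combination of terms $|z_n|$ and $|z_n-z_l|$, then
$$F(z)=\int_0^\infty\big[F(\mathbf 1_{\{z>u\}})+F(\mathbf 1_{\{z<-u\}})\big]\,du. \tag{12}$$
This is verified term by term.

### B. Resilient Consensus under Rotating Gains

Turn $i$ consists of the times $t_i\le t<t_{i+1}$, where $t_i=\lceil i^{1/\chi}\rceil$. Its length is asymptotic to $t_i^{\tau_1-1/2}/\chi$. Hence
$$\sum_{\text{turn }i}\alpha_t\sim\frac{\alpha_0}{\chi}t_i^{-1/2},\qquad B_i:=\frac1{4N}\sum_{\text{turn }i}\beta_t\asymp t_i^{-1/2+\tau_1-\tau_2},\qquad \gamma_{t_i}=o(t_i^{-1/2}). \tag{13}$$

The Euclidean distance to the leader can jump by a constant factor when the leader changes. We therefore control the range of the estimates, which does not depend on who leads.

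**Lemma 3.** *Under (6) and any attack, $\max_{n,l}\|x_n(t)-x_l(t)\|=O(\gamma_t)$ a.s.*

*Proof.* Fix one coordinate and treat the estimates as scalars. Consider a late turn $i$ with leader $k$. Put $U^+=\max_nx_n(t_i)-x_k(t_i)$. For $t_i\le t\le t_{i+1}$, define a moving level and the excess over it:
$$\ell_t=x_k(t)+\Big(U^+-\frac1{4N}\sum_{j=t_i}^{t-1}\beta_j\Big)_+,\qquad z_n(t)=(x_n(t)-\ell_t)_+ .$$
Then $\mathbf z(t_i)=0$ and $z_k(t)=0$. The positive level sets of $\mathbf z(t)$ thus omit $k$.

By (6), $K_0(\mathbf 1_S)=c(S)-2b(S)\ge1$ for every nonempty $S\neq V$. Formula (12) gives
$$K_0(\mathbf z(t))\ge\|\mathbf z(t)\|_\infty\ge\|\mathbf z(t)\|_1/N.$$

For $t<t_{i+1}$, set $g_k=0$ and $g_n=\sum_l\sigma_{nl}(t)-(\ell_{t+1}-\ell_t)/\beta_t$ for $n\ne k$. Then
$$0\le z_n(t+1)\le|z_n(t)+\beta_tg_n|.$$
Also $|\ell_{t+1}-\ell_t|\le\beta_t/(4N)+P\alpha_t$ and $\alpha_t=o(\beta_t)$. So $\mathbf g$ is bounded, and Lemma 2 gives
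$$\mathbf z(t)^\top\mathbf g\le-\Big(\frac1N-\frac1{4N}-o(1)\Big)\|\mathbf z(t)\|_1+O(\gamma_t)\le-\frac{\|\mathbf z(t)\|}{2N}+O(\gamma_t).$$
By Lemma 4(a) and induction, $\|\mathbf z(t)\|\le C\gamma_{t_i}$ for $t_i\le t\le t_{i+1}$, with $C$ independent of $i$. Thus $x_n(t)\le\ell_t+C\gamma_{t_i}$ for all $n$. The symmetric argument bounds the estimates from below, with $U^-=x_k(t_i)-\min_nx_n(t_i)$.

Let $D_i=U^++U^-$ be the range at time $t_i$. The range during the turn is at most $D_i+2C\gamma_{t_i}$, and
$$D_{i+1}\le(U^+-B_i)_++(U^--B_i)_++2C\gamma_{t_i}\le(D_i-B_i)_++2C\gamma_{t_i}.$$
By (13), eventually $2C\gamma_{t_i}\le\frac12\min(B_i,B_{i+1})$. As long as $D_i>B_i$, the range falls by at least $B_i/2$ per turn. Since $\sum B_i=\infty$, some late turn has $D_i\le B_i$. From then on, $D_{i+1}\le2C\gamma_{t_i}\le B_{i+1}$ in every turn. $\blacksquare$

### C. Proof of Theorem 2

Group the turns into rounds of $N$, so that round $j$ starts at $T_j=t_{jN}$. Put
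$$\mu_j=\frac{\alpha_0}{\chi}T_j^{-1/2},\qquad e_j=x_1(T_j)-\theta^*.$$
By (13), the weights $\alpha_t$ sum to $(1+o(1))\mu_j$ in each turn of round $j$. By Lemma 3, within a turn every agent's displacement equals the leader's up to $O(\gamma_{T_j})=o(\mu_j)$. Hence all estimates stay within $O(\mu_j)$ of $x_1(T_j)$ during the round, and
$$e_{j+1}=e_j+\mu_jg_j,\qquad g_j=\sum_ph_p\bar\sigma_p+o(1).$$
Here $\bar\sigma_p$ is the $\alpha_t$-weighted average of $\sigma_p(t)$ over the turn of agent $n(p)$.

For $p\in\mathcal N$, each of these values has the form $\operatorname{sat}((\xi-h_p^\top e_j)/\gamma_t)$ with $\xi=O(\omega_{T_j})$. Inequality (1) gives
$$e_j^\top g_j\le-(\kappa_{\mathcal A}-o(1))\|e_j\|+O(\omega_{T_j}).$$

Since $\chi\ge\frac12$, the step $\mu_j\asymp j^{-1/(2\chi)}$ is at least a constant multiple of $1/j$. With $r_j=\omega_{T_j}$, we have $\mu_j=O(r_j)$ and $|r_{j+1}-r_j|=O(r_j/j)=o(\mu_j)$. Lemma 4(b) yields $\|e_j\|=O(\omega_{T_j})$. The bound within each round then gives (7). $\blacksquare$

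### D. Proof of Theorem 3

Let $e_n(t)=x_n(t)-\theta^*$. Then $\mathbf e(t+1)=\mathbf e(t)+\alpha_t\mathbf g(t)$, where
$$g_n(t)=\lambda\sum_l\sigma_{nl}(t)+\sum_{p\in\mathcal P_n}h_p\sigma_p(t)$$
is bounded. Apply Lemma 2 with $\varphi(x)=x-\theta^*$, and apply (1) and (2) to the streams. This gives
$$\mathbf e(t)^\top\mathbf g(t)\le-K(\mathbf e(t))+o(1)\|\mathbf e(t)\|+O(\omega_t).$$
If $K$ is positive away from zero, homogeneity and compactness give $K(\mathbf v)\ge\kappa\|\mathbf v\|$ for some $\kappa>0$. Lemma 4(b), with $\mu_t=\alpha_t$ and $r_t=\omega_t$, proves (7).

Now suppose that $K(\mathbf v)<0$. By injecting large values, the adversary can set $\sigma_p=\operatorname{sign}(h_p^\top v_{n(p)})$ on $\mathcal A$ and $\sigma_{nl}=\operatorname{sign}(v_n)$ on $\mathcal B$. By (11), an uncompromised link contributes at least $-\lambda\|v_n-v_l\|_1-o(1)$ to $\mathbf v^\top\mathbf g(t)$. Hence $\mathbf v^\top\mathbf g(t)\ge-K(\mathbf v)-o(1)$. Since $\sum\alpha_t=\infty$, we get $\mathbf v^\top\mathbf e(t)\to\infty$. $\blacksquare$

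## VI. Resilience Analysis: Proof of Theorem 4

### A. Impossibility

We use the standard technique of simulating a second copy of part of the network [23]. Choose $S$ and $v$ with $m(S,v)+c(S)\le2s$. Split the streams and links counted there into sets $Z_0$ and $Z_1$, each of size at most $s$. Put $\theta_0=0$ and $\theta_1=v$.

Run the estimator on an auxiliary system with one copy of $S$ and two copies $O_0,O_1$ of $V\setminus S$, arranged as follows.

- The streams of $O_i$ measure $\theta_i$, and both copies receive everything that $S$ sends across the cut.
- A stream in $Z_i$ measures $\theta_{1-i}$.
- A link in $Z_i$ delivers to $S$ the messages of $O_{1-i}$.
- The other streams of $S$ have $h_p^\top v=0$, so they fit both parameters.

For each $i$, the agents of $S\cup O_i$ behave exactly as in the real network with $\theta^*=\theta_i$. In that network, the adversary controls $Z_i$ and simulates $O_{1-i}$. The estimates in $S$ therefore have the same law under $\theta_0$ and $\theta_1$, and they cannot converge to both. $\blacksquare$

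### B. Canonical Measurement Vectors

If every $h_p$ is a canonical basis vector, then $K$ is a sum of one function per coordinate, each of the form in (12). Let $v$ be a canonical basis vector, and let $m_{\mathcal A}(S,v)$ count the compromised streams among those counted by $m(S,v)$. Then
$$K(\mathbf 1_S\otimes v)=m(S,v)+\lambda c(S)-2\big(m_{\mathcal A}(S,v)+\lambda b(S)\big). \tag{14}$$
By (12), $K$ is positive away from zero exactly when (14) is positive for all such $v$ and all nonempty $S$. Under the hypotheses of part 2, (14) is at least $\Lambda_\lambda-2s>0$. Theorem 3 applies. $\blacksquare$

### C. Arbitrary Measurement Vectors

We reduce the problem to scalar ones by comparing candidates in pairs, as in estimation by testing [24]. Candidates are named modulo a lattice, a device also used for quantized communication [25]. The agents therefore never need to agree on a common estimate.

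By compactness, $\Lambda_\lambda>2s$ gives a $\delta>0$ such that
$$\#\{p:n(p)\in S,\ |h_p^\top u|>\delta\|u\|_\infty\}+\lambda c(S)>2s \tag{15}$$
for all nonempty $S$ and all $u\ne0$. Fix an integer $Q\ge2\sqrt M/\delta$.

*Epochs.* For $T=2,4,8,\dots$, the agents spend iterations $[T,2T)$ processing the frozen data $\bar y_p(T)$. They report the result during $[2T,4T)$, or report zero if the computation did not finish. Let
$$\nu_T=\max_{p\in\mathcal N}|\bar y_p(T)-h_p^\top\theta^*|.$$
By (2), $\nu_T=O(\omega_T)$ a.s.

*Votes.* In a vote with offset $u$, the streams with $|h_p^\top u|>2\sqrt M$ cast ballots $\pm1$, and the others abstain. The agents run scalar **DSAGE** from zero for $\lfloor\sqrt T\rfloor$ iterations, treating each ballot as a measurement with $h=1$. They use constant weights $\alpha=T^{-1/3}$, $\beta=\lambda\alpha$, and $\gamma=T^{-1/4}$. Each agent records the sign of its final state.

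We claim that a.s., for all large $T$, the following holds in every vote with $\|u\|_\infty\ge Q$: if all uncompromised ballots agree, every agent records that ballot.

Indeed, such a vote is a noiseless scalar problem with parameter $\pm1$. By (12), (14), and (15), its function $K$ satisfies $K(\mathbf z)\ge\kappa\|\mathbf z\|$. One $\kappa>0$ serves all votes, since there are finitely many sets of voters. After $O(\log T)$ iterations, all stored messages on uncompromised links belong to the current vote, and the error is still bounded. Since $\alpha\log T=o(\gamma)$, the proof of Lemma 2 applies. As in Section V-D,
$$\mathbf e^\top\mathbf g\le-\tfrac\kappa2\|\mathbf e\|+O(\gamma).$$
Because $\alpha\sqrt T\to\infty$, Lemma 4(a) bounds the final error by $O(\gamma)<1$. This proves the claim.

*Stages.* Each epoch starts with working estimates $\hat x_n=0$ and runs one stage at each scale $\epsilon=T,T/2,\dots,1/T$. For a label $a\in\{1,\dots,27Q\}^M$, let $z_n(a)$ be a point of $\epsilon(a+27Q\mathbb Z^M)$ nearest to $\hat x_n$.

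A stage holds one vote for each label $a$ and each $u\in\mathbb Z^M$ with $Q\le\|u\|_\infty\le10Q$. A voting stream of agent $n$ casts $+1$ if $\bar y_p(T)$ is closer to $h_p^\top z_n(a)$ than to $h_p^\top(z_n(a)+\epsilon u)$. Otherwise it casts $-1$.

The *candidates* of agent $n$ are the points $z\in\epsilon\mathbb Z^M$ with $\|z-\hat x_n\|_\infty\le5Q\epsilon$. At the end of the stage, the agent moves to a candidate for whose label it recorded only $+1$, if there is one. An epoch needs $O(\sqrt T\log T)$ iterations, so it finishes when $T$ is large.

*Analysis.* All distances below are in $\ell_\infty$. Consider the invariant
$$\|\hat x_n-\theta^*\|_\infty\le4Q\epsilon\quad\text{for all }n.$$
It holds at the first stage when $T$ is large. Suppose that it holds at a stage with $\epsilon\ge2\nu_T$.

Let $z^*$ be a point of $\epsilon\mathbb Z^M$ nearest to $\theta^*$. It is a candidate of every agent. Any candidate of any agent is within $9Q\epsilon$ of $\theta^*$, hence within $13Q\epsilon$ of every $\hat x_l$. Since $13<27/2$, all agents decode its label to the same point.

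For $p\in\mathcal N$,
$$|\bar y_p(T)-h_p^\top z^*|\le\epsilon/2+\epsilon\sqrt M/2\le\epsilon\sqrt M.$$
A voting stream compares two predictions that differ by more than $2\epsilon\sqrt M$. So whenever $z^*$ is one of the two points compared, all uncompromised ballots favor it.

By the claim, $z^*$ wins all of its votes. A candidate $z$ at distance at least $Q\epsilon$ from $z^*$ loses the vote with $u=(z^*-z)/\epsilon$, which satisfies $\|u\|_\infty\le10Q$. Every agent thus ends within $Q\epsilon+\epsilon/2\le2Q\epsilon$ of $\theta^*$. The invariant holds at scale $\epsilon/2$.

If some scale is below $2\nu_T$, let $\epsilon$ be the first such scale. The error at that point is at most $4Q\epsilon$, and all remaining moves total at most $10Q\epsilon$. In every case, the final error is at most
$$14Q\max(2\nu_T,1/T)=O(\omega_T).\qquad\blacksquare$$

## VII. Examples

### A. Heterogeneous Measurements

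Let the $h_p$ be all $P=2^M$ vectors in $M^{-1/2}\{\pm1\}^M$. The left side of (5) is at most $P/M$. Taking $v$ to be a basis vector shows that $\Delta_{\mathcal A}\ge|\mathcal A|/\sqrt M$. So (5) fails for every set with $|\mathcal A|\ge P/\sqrt M$.

For unit $v$ and uniformly random $p$, the variable $z=h_p^\top v$ has $\mathbb Ez^2=1/M$ and $\mathbb Ez^4\le3/M^2$. Hölder's inequality gives $\mathbb E|z|\ge(3M)^{-1/2}$. By Cauchy–Schwarz,
$$\kappa_{\mathcal A}\ge\frac P{\sqrt{3M}}-2\sqrt{\frac{|\mathcal A|P}{M}}.$$
Theorems 1 and 2 therefore cover every set with $|\mathcal A|<P/12$, in every dimension.

### B. Compromised Links

*Hypercube.* The $d$-dimensional hypercube has $c_{\min}=d$. Rotating gains tolerate any $\lfloor(d-1)/2\rfloor$ links together with any $\mathcal A$ that has $\kappa_{\mathcal A}>0$. This holds even if all streams lie in one facet. Each agent outside that facet has only one neighbor in it, so a rule that discards the largest and smallest neighbor values would never move from zero.

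*Ring.* Give each agent on a ring one scalar stream, and divide the ring into blocks of four. In each block, the adversary takes either the first agent's stream or the link between the first two agents.

A proper arc of $k$ agents has $m+c=k+2$ and meets at most $\lceil(k+1)/4\rceil$ compromised elements. For $\lambda=1$, (14) is thus positive on arcs, hence on unions of arcs. It is also positive on the whole ring. Uniform gains tolerate these $N/4$ attacks, although the uncompromised links may leave the network disconnected.

*Two agents.* Let two linked agents hold one and two scalar streams, respectively. Rotating gains tolerate the compromise of the first agent's stream. Uniform gains with $\lambda<1$ tolerate the compromise of the link. By Section VI-A, no estimator tolerates both alternatives, so no estimator combines the guarantees of the two schedules.

## VIII. Conclusion

We determined exactly which measurement attacks **SAGE** tolerates and showed that it can converge at the rate of attack-free least squares. Saturating the messages and rotating the gains preserves both properties under the largest number of link attacks that can be guaranteed. For a joint budget on streams and links, a single cut condition is necessary and sufficient.

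The rates are asymptotic, and we have not optimized their constants or transients. The voting estimator holds a number of votes exponential in $M$, whereas **DSAGE** needs $O(M)$ operations per stream and link in each iteration. The tie case of Theorem 3 is left open, as is optimal resilience when the budget counts Byzantine agents rather than links.

## Appendix

**Lemma 4.** *Let $0<\kappa\le D$.*

*(a) Suppose that $\mu>0$, $\epsilon\ge0$, $\|g\|\le D$, and $e^\top g\le-\kappa\|e\|+\epsilon$. Put $\rho=(2\epsilon+D^2\mu)/\kappa$. Then*
$$\|e+\mu g\|\le\max\{\|e\|-\kappa\mu/2,\ 2\rho\}.$$

*(b) Suppose that $e_{j+1}=e_j+\mu_jg_j$, where $(e_j,g_j,\mu_j,\epsilon_j)$ satisfies the hypotheses of (a) for all large $j$. Suppose also that $\sum\mu_j=\infty$, and that $r_j>0$ satisfies $\epsilon_j+\mu_j=O(r_j)$ and $|r_{j+1}-r_j|=o(\mu_j)$. Then $\|e_j\|=O(r_j)$.*

*Proof.* (a) Expanding the square gives
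$$\|e+\mu g\|^2\le\|e\|^2-2\kappa\mu\|e\|+\kappa\mu\rho.$$
Note that $\rho\ge D\mu\ge\kappa\mu$. If $\|e\|\ge\rho$, the right side is at most $(\|e\|-\kappa\mu/2)^2$, and $\|e\|-\kappa\mu/2\ge0$. Otherwise $\|e+\mu g\|\le\rho+D\mu\le2\rho$.

(b) The hypotheses imply $r_{j+1}/r_j\to1$. For a large constant $C$, the sequence $R_j=Cr_j$ therefore eventually satisfies $R_{j+1}\ge2\rho_j$ and $R_j-R_{j+1}\le\kappa\mu_j/4$. By (a),
$$(\|e_{j+1}\|-R_{j+1})_+\le\big((\|e_j\|-R_j)_+-\kappa\mu_j/4\big)_+ .$$
Since $\sum\mu_j=\infty$, the excess reaches zero and stays there. $\blacksquare$
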